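# CALIBRATED BANZHAF RANKINGS: THE EXACT FAITHFULNESS FRONTIER OF FEATURE-WISE MASKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Banzhaf tunes one masking probability per feature to improve the area over the perturbation curve (AOPC) of the resulting ranking. We ask how close any such tuning can come to the best ranking, and answer the question for monotone games. The probabilities should maximize the expected output drop times the expected number of kept features. On a normalized game with $d$ features, this attains an AOPC $B$ with $\mathrm{OPT}\le B\ln(e/B)+1/(d+1)$. The curve $B\ln(e/B)$ is asymptotically exact at every point. It remains exact when masks may be arbitrarily correlated, so no average of Dynamic Banzhaf values has a better guarantee. The worst approximation ratio is $\Theta(\log d)$, and $\Theta(\log q)$ for games of interaction order $q$. In the extremal games a uniformly random ranking is nearly optimal. We also give games on which all semivalues, and all maximizers of the original Dynamic Banzhaf objective, have AOPC tending to 0, while our calibration has AOPC tending to 1.

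## 1 INTRODUCTION

Feature attributions are commonly judged by the rankings they induce. One removes features from the highest score to the lowest and measures how quickly the model output falls. The area over this curve, AOPC, is a standard measure of faithfulness (Tomsett et al., 2020).

Game-theoretic attributions average marginal contributions, and the averaging weights affect the ranking. Dynamic Banzhaf (Anonymous, n.d.) makes these weights adjustable. Each feature receives its own probability of joining a coalition, and the probabilities are optimized against a continuous surrogate of AOPC. The motivation is that calibration should move the attribution toward the best one for the chosen criterion.

How far can it move? There are $d$ probabilities for $d$ scores, so one might expect the best ranking to be within reach. However, all the scores are partial derivatives of one function at one point, and they cannot be set independently. We determine the worst-case cost of this restriction. Our contributions are:

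- We give an objective whose value at any stationary point is a lower bound on the true AOPC, in every monotone game. Its global maximizers satisfy $\mathrm{OPT}\le B\ln(e/B)+1/(d+1)$ (Theorem 1).
- We determine all limiting pairs of calibrated and optimal AOPC. The region is the same for independent and for correlated masks (Theorem 2), and it leads to tight logarithmic ratios (Theorem 3).
- We show that the logarithm disappears for convex games, where a deterministic mask attains a $1/\sqrt2$ fraction of the optimum (Theorem 4).
- We show that both the new objective and an assumption such as monotonicity are needed (Section 4).

## 2 RELATED WORK

### 2.1 SHAPLEY VALUE-BASED RANKING

The Shapley value is a semivalue (Dubey et al., 1981), and semivalues weight coalitions only by size. Kwon & Zou (2022) show that Shapley rankings can be suboptimal, and select a semivalue to suit the instance. Li et al. (2026b) use the null space of the Shapley value to show that it does not determine the ranking with the best insertion area.

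The closest positive result is due to Chi et al. (2026). For a monotone submodular game of curvature $c$, the top $k$ players of any semivalue attain a $(1-c)^2$ fraction of the best value of $k$ players. This bound is vacuous at $c=1$. Our main guarantee concerns the area and requires calibration, but it assumes neither submodularity nor bounded curvature.

### 2.2 BANZHAF VALUE-BASED RANKING

For fixed probabilities, the Dynamic Banzhaf value is the gradient of the multilinear extension of Owen (1972). It is also known as a weighted Banzhaf index (Marichal & Mathonet, 2011) or a multinomial probabilistic value (Carreras & Puente, 2013). Anonymous (n.d.) bounds the error of the AOPC surrogate by the error of an additive approximation, which can be large when features interact.

Li et al. (2026a) prove that linear attributions are unreliable for a joint insertion and deletion objective. Their TreeGrad-Ranker instead averages gradients along an ascent trajectory, and they support it with axioms and experiments. Linearity arguments do not apply to methods that adapt their weights to the game in this way. Our impossibility results do apply, since they cover every average of gradients. To our knowledge, neither side of the frontier was known.

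### 2.3 DIRECT OPTIMIZATION OF RANKINGS

Wang & Wang (2024) and Møller et al. (2026) optimize deletion or insertion areas without requiring scores to be game-theoretic values. That unrestricted optimum is our benchmark.

We borrow three ideas. Stationary points of multilinear extensions are used to certify quality in submodular maximization (Hassani et al., 2017). Orderings built from minimizers of $v(T)-\lambda|T|$ appear in submodular linear ordering (Farhadi et al., 2021). Comparing the area under a curve with its largest inscribed rectangle is the equal-revenue calculation of monopoly pricing (e.g., Condorelli & Szentes, 2020). The new steps are that a gradient ranking always captures this rectangle, and that in the worst case no average of gradients captures more.

## 3 METHOD

### 3.1 DEFINITION

Let $N=\{1,\dots,d\}$. Games $v:2^N\to\mathbb R$ are normalized so that $v(\emptyset)=0$ and $v(N)=1$. A game is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$. For $\mathbf w\in[0,1]^d$, let $Z\sim\mathrm{Ber}(\mathbf w)$ keep each feature $i$ independently with probability $w_i$, and put $V(\mathbf w)=E[v(Z)]$. The Dynamic Banzhaf value is

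$$\psi_i(\mathbf w)=E[v(Z\cup i)-v(Z\setminus i)]=\partial_iV(\mathbf w).\tag{1}$$

The degree of the polynomial $V$ is the *interaction order* of $v$.

A ranking $\pi$ *sorts* a vector $\phi$ if $\phi_{\pi(1)}\ge\dots\ge\phi_{\pi(d)}$. Let $T_k$ be the set of its last $k$ features. Its AOPC, with all features eventually removed, is

$$A(\pi)=\frac1{d+1}\sum_{k=0}^d\big(1-v(T_k)\big).\tag{2}$$

We also consider correlated masks. For any distribution $\mu$ on $2^N$, let $\phi^\mu_i=E_{Z\sim\mu}[v(Z\cup i)-v(Z\setminus i)]$. Since $\phi^\mu=E_\mu[\psi(\mathbf 1_Z)]$, these vectors form the convex hull of the Dynamic Banzhaf values. They include all semivalues and all TreeGrad-Ranker scores. We compare four quantities:

- $\mathrm{DB}$, the largest AOPC of a ranking that sorts some $\psi(\mathbf w)$;
- $\mathrm{MIX}$, the largest AOPC of a ranking that sorts some $\phi^\mu$;
- $\mathrm{OPT}$, the largest AOPC of any ranking;
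- $\mathrm{RAND}$, the expected AOPC of a uniformly random ranking.

Thus $\mathrm{DB}\le\mathrm{MIX}\le\mathrm{OPT}$. The results of this section also hold for insertion curves. Indeed, the AOPC of the dual game $S\mapsto1-v(N\setminus S)$ is the insertion area of $v$, and its Dynamic Banzhaf value at $\mathbf w$ is $\psi(\mathbf 1-\mathbf w)$.

### 3.2 CALIBRATING THE MASKING PROBABILITIES

We propose to maximize

$$L(\mathbf w)=\frac1{d+1}\big(1-V(\mathbf w)\big)\sum_{i=1}^dw_i.\tag{3}$$

Its gradient involves only $V(\mathbf w)$ and $\psi(\mathbf w)$, which are the intercept and slopes of the centered Dynamic Banzhaf regression. Call $\mathbf w$ *stationary* if $\partial_iL\ge0$ whenever $w_i>0$, and $\partial_iL\le0$ whenever $w_i<1$. Every local maximizer is stationary.

The *calibrated ranking* at $\mathbf w$ sorts $\psi(\mathbf w)$ and breaks ties with one sample $Z\sim\mathrm{Ber}(\mathbf w)$: among equal scores, features outside $Z$ come first. Remaining ties are broken arbitrarily. Define

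$$\Phi(b)=b\ln(e/b)=\int_0^1\min\{1,b/t\}\,dt,\qquad\Phi(0)=0.$$

This function increases from 0 to 1 on $[0,1]$.

**Theorem 1 (Faithfulness of calibration).** *Let $v$ be monotone, let $\mathbf w$ be stationary with $L(\mathbf w)>0$, and let $B$ be the expected AOPC of the calibrated ranking. Then $B\ge L(\mathbf w)$. If $\mathbf w$ maximizes $L$, then*

$$\mathrm{OPT}\le\Phi(B)+\frac1{d+1}\le\Phi(\mathrm{DB})+\frac1{d+1}.\tag{4}$$

All proofs are in Appendix A. The idea is that stationarity places every sampled coalition at the bottom of the ranking. A sample then gives a rectangle inside the area being measured, and $L$ is a lower bound on its expected size. Stationarity also makes $w_i<w_j$ imply $\psi_i\ge\psi_j$. This agrees with the image experiment of Anonymous (n.d., Section 4.3), in which low probabilities on important regions improved faithfulness.

The tie-breaking rule is needed only for degenerate games.

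**Proposition 1 (Removal of ties).** *For Lebesgue-almost every game, any ranking that sorts $\psi(\mathbf w)$ is the unique ranking that sorts $\psi(\mathbf w')$ for some $\mathbf w'$ arbitrarily close to $\mathbf w$.*

Monotone games have nonempty interior among normalized games. So for almost every monotone game, $\mathrm{DB}$ is attained with pairwise distinct scores.

### 3.3 OPTIMALITY OF THE CALIBRATION

No other objective, and no other mask distribution, improves the curve in (4).

**Theorem 2 (Exact frontier).** *The limits of $(\mathrm{DB},\mathrm{OPT})$ along sequences of monotone games with $d\to\infty$ form exactly the region*

$$\mathcal R=\{(b,a):0\le b\le1,\ b\le a\le\Phi(b)\}.$$

*The same holds for $(\mathrm{MIX},\mathrm{OPT})$. Moreover, every $(b,a)\in\mathcal R$ arises from a single sequence with*

$$\mathrm{DB},\ \mathrm{MIX}\to b\qquad\text{and}\qquad\mathrm{RAND},\ \mathrm{OPT}\to a.$$

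Table 1: The AOPC that calibration can guarantee as $d\to\infty$, computed from $\Phi^{-1}$.

| Optimal AOPC | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Best possible guarantee | 0.068 | 0.187 | 0.382 | 0.588 | 0.862 |

The extremal games divide the features into blocks that should be removed at equal rates. Changing the mask distribution can shift all scores in a block together, but it barely changes their spacing. A small additive term gives each block a different spacing. No choice of shifts then keeps the blocks synchronized for long, whereas a random ranking does so automatically.

**Theorem 3 (Approximation ratio).** *Every monotone game of interaction order at most $q$ satisfies*

$$\mathrm{OPT}\le\big(2+\ln\min\{d+1,\,8q^2\}\big)\,\mathrm{DB}.$$

*For every sufficiently large $d$, some monotone game on $d$ features has $\mathrm{RAND}\ge\frac{\ln d}{50}\,\mathrm{MIX}$.*

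A game on $q$ features has order at most $q$, so the worst ratio for order $q$ is $\Theta(\log q)$. In particular, a monotone game obtained by masking a sum of depth-$q$ trees has a guarantee independent of the numbers of features and trees.

### 3.4 CALIBRATION WITH A DETERMINISTIC MASK

The next bounds hold however ties are broken. A game is *convex* if each marginal contribution $v(S\cup i)-v(S)$ is nondecreasing in $S\subseteq N\setminus i$.

**Theorem 4 (Deterministic calibration).** *Let $v$ be monotone, and let $T$ be an inclusion-minimal minimizer of $v(T)-|T|/d$. Every ranking $\pi$ that sorts $\psi(\mathbf 1_T)$ satisfies*

$$1-A(\pi)\le\sqrt{2(1-\mathrm{OPT})}.$$

*If $v$ is also convex, then $A(\pi)\ge\mathrm{OPT}/\sqrt2$.*

The constant in the first bound is optimal by Theorem 2, because $1-\Phi(1-x)\sim x^2/2$ as $x\to0$. By duality, the second bound applies to insertion in all monotone submodular games. For the area, it exceeds the factor $(1-c)^2$ of Chi et al. (2026) whenever $c\ge0.16$.

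## 4 CASE STUDIES

We use two explicit families of games to examine the objective and the assumption in Theorem 1.

### 4.1 THE ROLE OF THE OBJECTIVE

With exact values in place of estimates, the surrogate of Anonymous (n.d., Equation 12) is

$$\widehat A(\mathbf w)=\frac1{d+1}\sum_{k=1}^d(d-k+1)\,\psi_{(k)}(\mathbf w),$$

where $\psi_{(k)}$ is the $k$-th largest score.

**Proposition 2 (Failure of the additive surrogate).** *For every $n\ge2$ there is a monotone game on $n(n+1)$ features with $\max L\ge1-2/n$ in which $A(\pi)\le3/n$ whenever $\pi$ sorts either a semivalue or $\psi(\mathbf w)$ at a global maximizer of $\widehat A$.*

The surrogate favors masks at which many features are individually pivotal, and so it can count one output drop many times. The objective $L$ counts that drop once.

### 4.2 THE ROLE OF MONOTONICITY

**Proposition 3 (Non-monotone games).** *For every $\epsilon>0$ there is a game with values in $[0,1]$ such that $\mathrm{RAND}\ge1-\epsilon$ and $\mathrm{MIX}\le\epsilon$.*

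Boundedness alone therefore gives no dimension-free guarantee for any mask distribution.

## 5 CONCLUSION

For monotone games, the worst-case reach of feature-wise calibration is described by the curve $B\ln(e/B)$. A simple objective attains this curve, and correlated masks do not improve it.

The results concern exact values and worst cases, and the extremal games are large. We do not claim that the global optimizations in Theorems 1 and 4 are efficient, although the bound $B\ge L(\mathbf w)$ needs only stationarity. Two questions remain open: the best constant for convex games, and whether (4) can be attained in every degenerate game under adversarial tie-breaking.

## A PROOFS

### A.1 PROOF FOR THEOREM 1

Put $D=1-V(\mathbf w)>0$ and $s=\sum_iw_i>0$. Since $(d+1)\partial_iL=D-s\psi_i$, stationarity means

$$w_i>0\ \Rightarrow\ \psi_i\le D/s,\qquad w_i<1\ \Rightarrow\ \psi_i\ge D/s.\tag{5}$$

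Almost surely, every $i\in Z$ has $w_i>0$ and every $j\notin Z$ has $w_j<1$, so $\psi_i\le\psi_j$. The tie-breaking rule then gives $T_{|Z|}=Z$. By monotonicity, the terms of (2) with $k\le|Z|$ are at least $1-v(Z)$, and the others are nonnegative. Hence

$$(d+1)A(\pi)\ge(|Z|+1)\big(1-v(Z)\big).$$

Conditioning on whether $i\in Z$ gives $\mathrm{Cov}(\mathbf 1_{i\in Z},v(Z))=w_i(1-w_i)\psi_i$. By (5), $\psi_i=D/s$ whenever $0<w_i<1$. Taking expectations,

$$(d+1)B\ge(s+1)D-\frac Ds\sum_iw_i(1-w_i)\ge sD=(d+1)L(\mathbf w).$$

Now let $L^*=\max L$. We have $L^*<1$, and $L^*>0$ because $V(\frac12\mathbf 1)<1$. Evaluating $L$ at $\mathbf 1_T$ shows that $|T|(1-v(T))\le(d+1)L^*$ for every $T$. Thus every ranking $\pi'$ satisfies

$$A(\pi')\le\frac1{d+1}+\frac1{d+1}\sum_{k=1}^d\min\Big\{1,\frac{(d+1)L^*}k\Big\}\le\frac1{d+1}+\Phi(L^*).$$

At a maximizer, $L^*\le B\le\mathrm{DB}$, which proves (4). ∎

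### A.2 PROOF FOR PROPOSITION 1

Temporarily drop the condition $v(N)=1$. For a partition $P$ of $N$, let $E_P\subseteq\mathbb R^d$ be the space of vectors constant on each part. For each relatively open face $F$ of the cube, including its interior and its vertices, consider the smooth map

$$\Theta_{F,P}:F\to\mathbb R^d/E_P,\qquad\mathbf w\mapsto\psi(\mathbf w)+E_P.$$

Call $v$ *regular* if 0 is a regular value of each of these finitely many maps.

Adding an additive game with weight vector $\alpha$ replaces $\psi$ by $\psi+\alpha$. Sard's theorem states that the critical values of a smooth map form a null set. So for any $v$, the new game is regular for almost every $\alpha$. The irregular games form a semialgebraic, hence measurable, set, which is null by Fubini's theorem. This set is invariant under positive scaling, so it is also null within the hyperplane $v(N)=1$.

Let $v$ be regular and let $\pi$ sort $\psi(\mathbf w)$. Take $F$ to be the face containing $\mathbf w$, and $P$ to be the partition into classes of equal score. Then $\Theta_{F,P}(\mathbf w)=0$, and $\Theta_{F,P}$ is a submersion at $\mathbf w$. Define $z$ by $z_{\pi(k)}=-k$. For small $\epsilon>0$ there are points $\mathbf w_\epsilon\to\mathbf w$ with $\psi(\mathbf w_\epsilon)\in\epsilon z+E_P$. Within each class, these scores strictly decrease along $\pi$. Between classes, the strict inequalities persist by continuity. ∎

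### A.3 TWO LEMMAS ON BLOCK GAMES

Fix an integer $m\ge2$, reals $K\ge2$ and $0<\gamma\le1/2$, and an integer $n\ge3$ with

$$n/\ln n\ge5K^m\gamma^{-6}.\tag{6}$$

The $d=mn$ features are pairs $(j,k)$ with $1\le j\le m$ and $1\le k\le n$. Block $j$ consists of the pairs with first entry $j$. Let $y_j(T)$ be the fraction of block $j$ that lies in $T$.

Call $H:[0,\infty)^m\to[0,1]$ *admissible* if it is $(1/\gamma)$-Lipschitz in the sup norm, equals 1 on $[0,\gamma^2]^m$, and vanishes when some coordinate is at least 1. For $\theta\in\mathbb R^m$, define a curve $x(\lambda)$ and an integral along it by

$$x_j(\lambda)=\min\{1,e^{K^j(\lambda-\theta_j)}\},\qquad I(\theta)=\frac1m\sum_{j=1}^m\int_{\mathbb R}H(x(\lambda))\,x_j'(\lambda)\,d\lambda.$$

The first lemma builds a game in which every mask distribution produces a ranking that follows one of these curves.

**Lemma 1.** *For every admissible $H$ there is a game $v$ with values in $[0,1]$, monotone if $H$ is coordinatewise nonincreasing, such that:*

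1. *$|1-v(T)-H(y(T))|\le2\gamma$ for all $T$;*
2. *$\mathrm{RAND}\ge\int_0^1H(t\mathbf 1)\,dt-3\gamma$;*
3. *$\mathrm{MIX}\le\sup_\theta I(\theta)+3\gamma$.*

*Proof.* Let $\tilde H(y)=E[H(y+\xi)]$, with $\xi$ uniform on $[0,\gamma^2]^m$. Then $|\tilde H-H|\le\gamma$, $\tilde H(\mathbf 0)=1$ and $\tilde H(\mathbf 1)=0$. The derivative $\partial_j\tilde H$ is $\gamma^{-2}$ times an average of differences of two translates of $H$. It is therefore $2\gamma^{-3}$-Lipschitz. Set

$$C=\sum_{j,k}K^{-j}\ln k\le n\ln n,\qquad\alpha_{j,k}=\frac{K^{-j}\ln k}{C},$$

$$v(T)=(1-\gamma)\big(1-\tilde H(y(T))\big)+\gamma\sum_{(j,k)\in T}\alpha_{j,k}.$$

The weights $\alpha_{j,k}$ are nonnegative and sum to 1. This gives the normalization, the range, the monotonicity claim and part 1.

*Part 2.* Let $t$ be uniform on $[0,1]$ and $Z\sim\mathrm{Ber}(t\mathbf 1)$. Then $|Z|$ is uniform on $\{0,\dots,d\}$, and $Z$ is uniform given its size. So $\mathrm{RAND}=E[1-v(Z)]$. Given $t$, each $y_j(Z)$ has mean $t$ and variance at most $1/(4n)$. By (6),

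$$E\|y(Z)-t\mathbf 1\|_\infty\le\sqrt{m/(4n)}\le\gamma^2.$$

Part 2 follows from part 1 and the Lipschitz bound.

*Part 3.* For $i=(j,k)$, the points $y(Z\cup i)$ and $y(Z\setminus i)$ differ by $1/n$ in coordinate $j$, and one of them is $y(Z)$. The mean value theorem gives

$$\Big|v(Z\cup i)-v(Z\setminus i)+\frac{1-\gamma}n\,\partial_j\tilde H(y(Z))-\gamma\alpha_{j,k}\Big|\le\frac2{\gamma^3n^2}.$$

The derivative term does not depend on $k$. Average over any $\mu$ and multiply by $C/\gamma$. We obtain a vector $\theta$, depending on $\mu$, such that

$$\Big|\frac C\gamma\phi^\mu_{j,k}-\lambda_{j,k}\Big|\le\tau,\qquad\lambda_{j,k}:=\theta_j+K^{-j}\ln\frac kn,\qquad\tau:=\frac{2\ln n}{\gamma^4n}.\tag{7}$$

Let $\pi$ sort $\phi^\mu$, and let $R_{j,k}$ be the set of features ranked after $(j,k)$. By (7), this set contains every $(l,p)$ with $\lambda_{l,p}<\lambda_{j,k}-2\tau$, and no $(l,p)$ with $\lambda_{l,p}>\lambda_{j,k}+2\tau$.

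For any $\lambda$, block $l$ has at most $nx_l(\lambda)$ features with $\lambda_{l,p}\le\lambda$, and at least $nx_l(\lambda)-1$ with $\lambda_{l,p}<\lambda$. Each $x_l$ is $K^m$-Lipschitz, so

$$\|y(R_{j,k})-x(\lambda_{j,k})\|_\infty\le2K^m\tau+1/n.\tag{8}$$

The sets $R_{j,k}$ are exactly $T_0,\dots,T_{d-1}$, and the term $k=d$ of (2) is zero. Put $f_j(s)=H(x(\theta_j+K^{-j}\ln s))$ for $0<s\le1$. Part 1 and (8) give

$$A(\pi)\le2\gamma+\frac{2K^m\tau+1/n}\gamma+\frac1m\sum_{j=1}^m\frac1n\sum_{k=1}^nf_j(k/n).$$

Each coordinate of $x$ is monotone with values in $[0,1]$, so $f_j$ has total variation at most $m/\gamma$. Replacing each Riemann sum by its integral therefore costs at most $m/(\gamma n)$. The substitution $s=x_j(\lambda)$ shows that $\frac1m\sum_j\int_0^1f_j=I(\theta)$. Finally, $m+1\le K^m$ and (6) give

$$\frac{2K^m\tau+(m+1)/n}{\gamma}\le\frac{5K^m\ln n}{\gamma^5n}\le\gamma.\qquad∎$$

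The second lemma bounds the area collected along any such curve.

**Lemma 2.** *Let $0<b<1$, and let $H$ be admissible with $H(y)\le b/\max\{b,y_1,\dots,y_m\}$. For every $\theta$,*

$$I(\theta)\le b\Big(\frac{K+1}{K-1}+\frac{\ln(1/b)}m\Big).$$

*Proof.* The integrands vanish for $\lambda\ge\lambda_*:=\min_j\theta_j$, so we work on $(-\infty,\lambda_*)$. Put $x_0\equiv b$ and $r_0=0$, and put $r_j=K^j$ for $j\ge1$. Let $X=\max_{0\le j\le m}x_j$.

The function $\ln X$ is a maximum of affine functions with slopes $r_0<\dots<r_m$. Hence the maximizing index $J(\lambda)$ is unique outside a finite set, and it is nondecreasing. For $j\ge1$, the ratio $\rho_j=x_j/X$ lies in $(0,1]$ and satisfies $\rho_j'=(r_j-r_J)\rho_j$ outside that set. By hypothesis,

$$I(\theta)\le\frac bm\sum_{j=1}^m\int_{-\infty}^{\lambda_*}r_j\rho_j\,d\lambda.$$

Split the $j$-th integral into three possibly empty intervals.

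- Where $J<j$, we have $r_J\le r_j/K$, so $r_j\rho_j\le\frac K{K-1}\rho_j'$. This interval contributes at most $\frac K{K-1}$.
- Where $J>j$, we have $r_J\ge Kr_j$, so $r_j\rho_j\le-\frac1{K-1}\rho_j'$. This interval contributes at most $\frac1{K-1}$.
- Where $J=j$, we have $r_j\rho_j=(\ln X)'$. These intervals are disjoint for different $j$, and $X$ increases from $b$ to 1. Together they contribute at most $\ln(1/b)$.

Summing over $j$ proves the lemma. ∎

### A.4 PROOF FOR THEOREM 2

Theorem 1 and $\mathrm{DB}\le\mathrm{MIX}\le\mathrm{OPT}$ place all limits of both pairs in $\mathcal R$.

Conversely, take $(b,a)\in\mathcal R$ with $0<b<1$. Choose $c\in[b,1]$ with $a=b+b\ln(c/b)$. For $\gamma\le b/2$, set

$$h(t)=\min\Big\{\frac b{\max\{b,t\}},\ \frac{(c-t)_+}\gamma\Big\},\qquad H(y)=h(\max_jy_j).$$

The function $h$ is nonincreasing and $(1/\gamma)$-Lipschitz. It equals 1 on $[0,b-\gamma]\supseteq[0,\gamma^2]$, vanishes on $[c,\infty)$, and satisfies $a-\gamma\le\int_0^1h\le a$. Both lemmas apply, and they give a monotone game with

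$$\mathrm{RAND}\ge a-4\gamma,\qquad\mathrm{MIX}\le b\Big(\frac{K+1}{K-1}+\frac{\ln(1/b)}m\Big)+3\gamma.\tag{9}$$

Since $\max_jy_j(T)\ge|T|/d$, part 1 of Lemma 1 also gives

$$\mathrm{OPT}\le\frac1{d+1}\sum_{k=0}^dh(k/d)+2\gamma\le a+\frac1{d+1}+2\gamma.$$

Let $T$ contain $\lfloor(b-\gamma)n\rfloor$ features from each block. Then $H(y(T))=1$, and Theorem 1 gives

$$\mathrm{DB}\ge L(\mathbf 1_T)\ge\frac d{d+1}(1-2\gamma)\Big(b-\gamma-\frac1n\Big).$$

Take $K=m\to\infty$ and $\gamma=1/m$, with $n$ satisfying (6). These four bounds give the four limits. The remaining points $(0,0)$ and $(1,1)$ follow by a diagonal argument. ∎

### A.5 PROOF FOR THEOREM 3

The term $k=0$ of (2) gives $\mathrm{DB}\ge1/(d+1)$. Hence (4) implies $\mathrm{OPT}\le(2+\ln(1/\mathrm{DB}))\,\mathrm{DB}$.

The polynomial $p(t)=V(t\mathbf 1)$ has degree at most $q$ and maps $[0,1]$ into $[0,1]$. Markov's polynomial inequality states that any such polynomial has $|p'|\le q^2$ on $[0,1]$. Since $p(0)=0$, we get $p(t)\le1/2$ at $t=1/(2q^2)$. Therefore

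$$\mathrm{DB}\ge L(t\mathbf 1)\ge\frac d{d+1}\cdot\frac1{4q^2}\ge\frac1{8q^2}.$$

This proves the upper bound.

For the lower bound, let $d$ be large and use the game of Appendix A.4 with

$$m=\lfloor(\ln d)/7\rfloor,\quad n=\lfloor d/m\rfloor,\quad K=2,\quad b=e^{-m},\quad c=1,\quad\gamma=b/3.$$

The right side of (6) is $O(d^{(6+\ln2)/7})$, and $6+\ln2<7$, so (6) holds. Here $a=(m+1)b$, and (9) gives $\mathrm{RAND}\ge(m-1)b$ and $\mathrm{MIX}\le5b$.

Add $d-mn<m$ null features. The scores of the original features depend only on the marginal of $\mu$ on those features. Each null feature inserts one term from $[0,1]$ into the average (2). So the AOPC of a ranking differs from that of its restriction by at most $m/d\le b$. The padded game has $\mathrm{RAND}/\mathrm{MIX}\ge(m-2)/6$, which exceeds $(\ln d)/50$ for large $d$. ∎

### A.6 PROOF FOR THEOREM 4

Put $t=|T|$ and $\delta=t/d-v(T)\in[0,1]$. The choice of $T$ gives $\psi_i(\mathbf 1_T)<1/d$ for $i\in T$, and $\psi_j(\mathbf 1_T)\ge1/d$ for $j\notin T$. Thus $T_t=T$ for every ranking $\pi$ that sorts these scores. By monotonicity,

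$$1-A(\pi)\le\frac{t\,v(T)+d-t}{d+1}\le1-\delta.$$

Every set $S$ satisfies $v(S)\ge(|S|/d-\delta)_+$. Let $U$ be uniform on $[0,1]$ and $M\sim\mathrm{Bin}(d,U)$, so that $M$ is uniform on $\{0,\dots,d\}$. Jensen's inequality gives

$$1-\mathrm{OPT}\ge E(M/d-\delta)_+\ge E(U-\delta)_+=(1-\delta)^2/2.\tag{10}$$

The first claim follows.

Now suppose $v$ is convex. Marginal contributions inside $T$ are at most $1/d$, so $v(T_k)\le\min\{k/d,v(T)\}$ for $k\le t$. Marginal contributions to supersets of $T$ are at least $1/d$, so $1-v(T_k)\ge(d-k)/d$ for $k\ge t$. Summing, and writing $l=t-k$,

$$(d+1)A(\pi)\ge\frac{d+1}2+\sum_{l\ge0}(\delta-l/d)_+\ge\frac{d+1}2+\frac{d\delta^2+\delta}2.$$

The last step holds because the trapezoid rule overestimates the integral of a convex function. Hence $A(\pi)\ge(1+\delta^2)/2$, while (10) gives $\mathrm{OPT}\le(1+2\delta-\delta^2)/2$. The claim follows from

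$$\sqrt2(1+\delta^2)-(1+2\delta-\delta^2)=(\sqrt2+1)(\delta-\sqrt2+1)^2\ge0.\qquad∎$$

### A.7 PROOF FOR PROPOSITION 2

Take $m=n+1$ blocks of $n$ features $(j,k)$. Let $u(T)=1$ if $T$ meets every block, and $u(T)=0$ otherwise. This is the dual of a tribes function (Ben-Or & Linial, 1985). Choose weights $\alpha_{j,k}$ proportional to $k$ and summing to 1. With $\eta=1/(d+1)$, define

$$v(T)=(1-\eta)u(T)+\eta\sum_{(j,k)\in T}\alpha_{j,k}.$$

If $T$ is the complement of one block, then $L(\mathbf 1_T)\ge(1-\eta)n^2/(d+1)\ge1-2/n$.

Any ranking with $u(T_{2m})=1$ has

$$A(\pi)\le\frac{2m}{d+1}+\eta=\frac{2n+3}{n^2+n+1}\le\frac3n.$$

We check this condition in both cases.

*Semivalues.* The symmetries of $u$ act transitively on the features, so a semivalue gives them equal scores in $u$. In $v$ it therefore ranks by decreasing $k$, and already $u(T_m)=1$.

*Maximizers of the surrogate.* Write $\widehat A=\sigma\circ\psi$, where

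$$\sigma(z)=\max_\pi\frac1{d+1}\sum_k(d-k+1)z_{\pi(k)}.$$

At a vertex, $\psi(\mathbf 1_T)=(1-\eta)\mathbf 1_P+\eta\alpha$, where $P$ is the set of features pivotal for $u$ at $T$. There are three cases:

- If $T$ meets every block, $|P|$ is the number of blocks it meets exactly once.
- If $T$ misses exactly one block, $|P|=n=m-1$.
- If $T$ misses more blocks, $P$ is empty.

So $|P|=m$ when $T$ is a transversal of the blocks, and $|P|\le m-1$ otherwise. Passing from $m-1$ to $m$ pivotal features increases $\sigma((1-\eta)\mathbf 1_P)$ by $(1-\eta)n^2/(d+1)>\eta$. The term $\eta\alpha$ adds between 0 and $\eta$. Thus only transversals maximize $\widehat A$ among vertices.

Since $\sigma$ is convex, $\widehat A(\mathbf w)\le E[\widehat A(\mathbf 1_Z)]$ for $Z\sim\mathrm{Ber}(\mathbf w)$. At a global maximizer, $Z$ is therefore almost surely a transversal. Its size has zero variance, so $\mathbf w=\mathbf 1_T$ for a transversal $T$.

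The ranking places $T$ first and the other features by decreasing $k$. Each block has a feature outside $T$ with $k\le2$, and all such features are among the last $2m$. Hence $u(T_{2m})=1$. ∎

### A.8 PROOF FOR PROPOSITION 3

Apply Lemma 1 with $m=K=2$ and the admissible function

$$H(y)=\min\Big\{1,\ \Big(2-\frac{|y_1-y_2|}{2\gamma}\Big)_+,\ \frac{(1-\max\{y_1,y_2\})_+}\gamma\Big\}.$$

Since $H(t\mathbf 1)=1$ for $t\le1-\gamma$, we have $\mathrm{RAND}\ge1-4\gamma$.

Fix $\theta$. If $H(x(\lambda))>0$, then $\lambda<\min_j\theta_j$ and $|x_1-x_2|<4\gamma$. We split these values of $\lambda$ into two sets.

Where $\min_jx_j\le\sqrt\gamma$, both coordinates are at most $\sqrt\gamma+4\gamma$. This set contributes at most $\sqrt\gamma+4\gamma$ to $I(\theta)$.

On the other set, $|\ln(x_2/x_1)|\le4\sqrt\gamma$. The function $\ln(x_2/x_1)$ is affine with slope 2 for $\lambda<\min_j\theta_j$, so this set has length at most $4\sqrt\gamma$. Since $(x_1'+x_2')/2\le3$, it contributes at most $12\sqrt\gamma$.

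Thus $\mathrm{MIX}\le13\sqrt\gamma+7\gamma$, and a sufficiently small $\gamma$ proves the proposition. ∎
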